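# Strict propriety of graph-aware scoring rules without eigenvalues

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic node selection method returns a distribution on the nodes of a graph, which is then scored against one true node. Hilfiker et al. (2026) proved that three graph-aware scores for this task are strictly proper: the Resistance score on connected graphs, the Diffusion score on all graphs, and the Hierarchical cross-entropy family on rooted trees. They treat the first two through kernel score theory and the Laplacian spectrum, and the third through multivariate convexity. We derive all three results from one elementary lemma. Each score is a sum of scalar losses, each loss is minimised in expectation at a mean, and these means determine the distribution. The proof needs no eigenvalues, conditionally negative definite kernels or gradients. It also shows that the Resistance score is never strictly proper on a disconnected graph, and it extends the Hierarchical cross-entropy to labels at internal nodes.

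## 1 Introduction

When a method locates the source of an epidemic or places an image in a taxonomy, its possible answers are the nodes of a graph. A good evaluation metric should treat a near miss more leniently than a distant one. It should also be *strictly proper*, so that only the true distribution attains the best expected score.

Hilfiker et al. (2026) reconcile these demands with two new scoring rules, the *Resistance score* and the *Diffusion score*. Strict propriety of these rules is their main result. To prove it, they diagonalise the graph Laplacian, deduce that two kernels are strictly conditionally negative definite, and invoke the propriety criterion for kernel scores. By an unrelated argument, they also obtain strict propriety for the hierarchical losses of Bertinetto et al. (2020) and Urbani et al. (2024).

Here we show that all three results reduce to the same problem in one real variable. Our contributions are as follows.

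- We prove the three results at full strength from a single scalar lemma. The only matrix facts we import are the defining equations of the pseudoinverse and the law $e^{sL}e^{tL}=e^{(s+t)L}$.
- We recover the links to the Brier score, the Ranked probability score and lowest common ancestors by direct calculation.
- We obtain a strictly proper hierarchical log-score for unbalanced weights and for labels at internal nodes.

Section 2 states the theorem, Section 3 proves the lemma, and Section 4 reviews earlier work. Sections 5.1–5.3 prove the theorem, and Section 5.4 treats the special cases. Section 6 compares the proofs and gives extensions.

## 2 Problem Statement

A *scoring rule* assigns a penalty $S(p,i)$ to a distribution $p$ on a finite set and an outcome $i$ in that set. It is *proper* if
$$\mathbb E_{i\sim q}\,S(p,i)\;\ge\;\mathbb E_{i\sim q}\,S(q,i)\qquad\text{for all distributions }p,q,\tag{1}$$
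and *strictly proper* if, in addition, equality forces $p=q$. We write $e_i$ for the point mass at $i$, and use the conventions $\log0=-\infty$ and $0\cdot(\pm\infty)=0$.

**General graphs.** Let $G=(V,E)$ be a simple graph on $N$ nodes. Orient its edges arbitrarily and let $B$ be the incidence matrix, so that $(Bx)_a=x_j-x_k$ for an edge $a$ from $k$ to $j$. The Laplacian is $L=B^\top B$, and $L^\dagger$ is its Moore–Penrose pseudoinverse. Put
$$\omega_{jk}=(e_j-e_k)^\top L^\dagger(e_j-e_k),\qquad H^\tau=e^{-\tau L/2}.$$
The Resistance score and the Diffusion score are
$$S_{\rm res}(p,i)=\sum_jp_j\,\omega_{ji}-\frac12\sum_{j,k}p_jp_k\,\omega_{jk},\qquad S^\tau_{\rm diff}(p,i)=(p-e_i)^\top H^\tau(p-e_i).$$

**Rooted trees.** Consider a tree with root $r$ and at least one edge. Let $A(k)$ be the set of nodes on the path from $k$ to $r$, with $r$ removed. Let $P_j(p)$ be the mass that $p$ gives to the subtree rooted at $j$.

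Give each node $j\ne r$ a weight $w_j\ge0$, with $w_j>0$ at the leaves. The weights are *balanced* if $\sum_{j\in A(k)}w_j$ has the same value $C$ for all leaves $k$. For a leaf $i$ and a distribution $p$ on the leaves, the score of Urbani et al. (2024) is
$$S_{\rm Urb}(p,i)=-\sum_{j\in A(i)}w_j\log P_j(p).$$

**Theorem 2.1.**

*(a) The Resistance score is proper on every simple graph. It is strictly proper if and only if the graph is connected.*

*(b) The Diffusion score is strictly proper on every simple graph, for every $\tau\ge0$.*

*(c) On every rooted tree with balanced weights, $S_{\rm Urb}$ is strictly proper.*

These are Propositions 5.6, 5.11 and 5.21 of Hilfiker et al. (2026), with two small additions: the "only if" in (a), and zero weights at internal nodes in (c).

## 3 Background on Proper Scoring Rules

We use two scalar losses: the *squared loss* $\ell(s,y)=(s-y)^2$ for real $s,y$, and the *Poisson loss* $\ell(s,y)=s-y\log s$ for $s,y\ge0$. The following lemma is classical in substance (see Section 4), and we prove it in full.

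**Lemma 3.1.** *Let $\ell$ be one of these losses. Let $F$ be a real matrix with one column per outcome, with non-negative entries in the Poisson case. For positive row weights $w_a$, the score*
$$S(p,i)=\sum_aw_a\,\ell\bigl((Fp)_a,\,F_{ai}\bigr)$$
*is proper, and equality holds in (1) exactly when $Fp=Fq$.*

*Proof.* Fix a row $a$. For $i\sim q$, the random variable $Y=F_{ai}$ has mean $m=(Fq)_a$. It suffices to show that $s\mapsto\mathbb E\,\ell(s,Y)$ is finite at $s=m$ and strictly larger elsewhere. For the squared loss, this follows from
$$\mathbb E(s-Y)^2=(s-m)^2+\operatorname{Var}Y.\tag{2}$$
For the Poisson loss, the expectation is $s-m\log s$. If $m=0$, this equals $s$. If $m>0$, it exceeds its value at $m$ by $m(t-1-\log t)$ with $t=s/m$, which is positive unless $t=1$. ∎

With the squared loss and unit weights, the score in the lemma is $\|F(p-e_i)\|^2$.

## 4 Related Work

**Scores built from means.** Losses that elicit a mean were studied by Savage (1971), and in the vector case by Abernethy and Frongillo (2012). Quadratic scores of linearly transformed forecasts go back at least to Staël von Holstein and Murphy (1978). Pic et al. (2024) treat transformation and summation as general ways to build proper scores. The correspondence between kernel scores (Gneiting and Raftery, 2007) and squared distances in Hilbert space is also known; see Waghmare and Ziegel (2025, Theorem 17). We claim no novelty for the principle behind Lemma 3.1.

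**Effective resistance.** The factorisation $L^\dagger=(BL^\dagger)^\top BL^\dagger$ used below appears in Spielman and Srivastava (2011, Section 4), where it serves to compute resistances quickly. They find the null space of $L^\dagger$ by diagonalisation. Devriendt (2020, proof of Theorem 2) also uses the spectrum to show that the resistance matrix is strictly conditionally negative definite. Together with the kernel score criterion, this is the route of Hilfiker et al. (2026), and it is the simplest earlier proof of (a) known to us.

Robertson et al. (2024, Theorem 1.5) express $(p-q)^\top L^\dagger(p-q)$ through minimal flows and through spanning 2-forests. Once established, either formula also gives positivity on connected graphs. Our tree formula (5) is a special case of both.

**Diffusion kernels.** Kondor and Lafferty (2002) introduced diffusion kernels on graphs to machine learning. They already obtain positivity from even powers of symmetric matrices, and Section 5.2 uses the same standard idea.

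**Hierarchical classification.** The Hierarchical cross-entropy is due to Bertinetto et al. (2020). Urbani et al. (2024) embed it in the family $S_{\rm Urb}$ and show that, for positive weights, propriety is equivalent to balance. Strictness is due to Hilfiker et al. (2026).

## 5 Strict propriety of the scores

For each score, we name a matrix $F$ to which Lemma 3.1 applies and then solve $Fp=Fq$.

### 5.1 The Resistance score

The pseudoinverse $L^\dagger$ is the unique matrix $X$ such that $LXL=L$, $XLX=X$, and both $LX$ and $XL$ are symmetric (Penrose, 1955). Since $L$ is symmetric, $X^\top$ meets the same conditions. Thus $L^\dagger$ is symmetric, and $LL^\dagger=(LL^\dagger)^\top=L^\dagger L$.

*Proof of Theorem 2.1(a).* Take $F=BL^\dagger$. Then $F^\top F=L^\dagger LL^\dagger=L^\dagger$, so $\omega_{jk}=\sum_a(F_{aj}-F_{ak})^2$. Let $J,J'\sim p$ be independent. By (2), the edge $a$ contributes
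$$\mathbb E(F_{aJ}-F_{ai})^2-\tfrac12\,\mathbb E(F_{aJ}-F_{aJ'})^2=\bigl((Fp)_a-F_{ai}\bigr)^2$$
to the score, because the subtracted term is $\operatorname{Var}F_{aJ}$. Hence
$$S_{\rm res}(p,i)=\|F(p-e_i)\|^2,\tag{3}$$
which is proper by Lemma 3.1.

The identities $L=LB^\top F$ and $F=FL^\dagger L$ show that $Fx=0$ if and only if $Lx=0$. Since $L=B^\top B$ and $x^\top Lx=\|Bx\|^2$, we have
$$Fx=0\iff Lx=0\iff Bx=0\iff x\text{ is constant on each component of }G.\tag{4}$$
Apply this to $x=p-q$, whose entries sum to zero. If $G$ is connected, equality in (1) therefore forces $p=q$. If $G$ is disconnected, the uniform distributions on two different components give equality. ∎

On a connected graph, $F(p-e_i)$ lists the edge currents when the mass $p$ is injected into the network and withdrawn at $i$. The Resistance score is thus a sum of squared errors, one per edge.

### 5.2 The Diffusion score

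*Proof of Theorem 2.1(b).* Take $F=e^{-\tau L/4}$. This matrix is symmetric and its square is $H^\tau$, so $S^\tau_{\rm diff}(p,i)=\|F(p-e_i)\|^2$. It has the inverse $e^{\tau L/4}$, so $Fp=Fq$ forces $p=q$. Lemma 3.1 completes the proof. ∎

### 5.3 Scoring rules on rooted trees

*Proof of Theorem 2.1(c).* Take $F_{jk}=\mathbf 1_{j\in A(k)}$, with one row for each node $j$ of positive weight and one column for each leaf $k$. Then $(Fp)_j=P_j(p)$. With the Poisson loss, the score in Lemma 3.1 is
$$\sum_{j\ne r}w_jP_j(p)+S_{\rm Urb}(p,i).$$
By balance, the first term is the constant $\sum_kp_k\sum_{j\in A(k)}w_j=C$. The rows indexed by leaves form an identity matrix, so $Fp=Fq$ forces $p=q$. ∎

For $\alpha\ge0$, the *Hierarchical cross-entropy* is
$$S^\alpha_{\rm HXE}(p,i)=-\sum_{j\in A(i)}e^{-\alpha\,{\rm depth}(j)}\log\frac{P_j(p)}{P_{{\rm par}(j)}(p)},$$
with the value $+\infty$ when $p_i=0$. Here ${\rm par}(j)$ is the parent of $j$, and ${\rm depth}(j)=|A(j)|$.

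**Corollary 5.1.** *For every $\alpha\ge0$, the Hierarchical cross-entropy is strictly proper.*

*Proof.* As in Urbani et al. (2024), expand the logarithms and use $P_r=1$. This gives $S_{\rm Urb}$ with weight $e^{-\alpha d}$ at a leaf of depth $d$, and weight $e^{-\alpha d}-e^{-\alpha(d+1)}\ge0$ at an internal node of depth $d\ge1$. For every leaf $k$, these weights sum to $e^{-\alpha}$ over $A(k)$, so Theorem 2.1(c) applies. ∎

### 5.4 Connections to classical scores

The proof of Theorem 2.1 is complete. We now rederive the accompanying identities of Hilfiker et al. (2026). Throughout, $x=p-e_i$, and ${\rm Br}(p,i)=\|x\|^2$ is the Brier score. By (3), $S_{\rm res}(p,i)=x^\top L^\dagger x$.

**Proposition 5.2.** *On the complete graph, $S_{\rm res}={\rm Br}/N$ and $S^\tau_{\rm diff}=e^{-\tau N/2}\,{\rm Br}$.*

*Proof.* The entries of $x$ sum to zero, so $Lx=Nx$. Therefore $x^\top L^\dagger x=N^{-2}x^\top LL^\dagger Lx=\|x\|^2/N$. The exponential series gives $H^\tau x=e^{-\tau N/2}x$. ∎

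**Proposition 5.3.** *On a rooted tree, for every node $i$ and every distribution $p$ on the nodes,*
$$S_{\rm res}(p,i)=\sum_{j\ne r}\bigl(P_j(p)-\mathbf 1_{j\in A(i)}\bigr)^2.\tag{5}$$

*Proof.* Let $\theta_j$ be the sum of the entries of $x$ over the subtree at $j$. Then $\theta_r=0$, and the right side of (5) is $\sum_{j\ne r}\theta_j^2$. Set $u_k=\sum_{j\in A(k)}\theta_j$, so that $u_j-u_{{\rm par}(j)}=\theta_j$. At every node $k$,
$$(Lu)_k=\theta_k-\sum_{c:\,{\rm par}(c)=k}\theta_c=x_k.$$
Hence $x^\top L^\dagger x=u^\top LL^\dagger Lu=\|Bu\|^2=\sum_{j\ne r}\theta_j^2$. ∎

On a tree, the Resistance score and $S_{\rm Urb}$ thus assess the same subtree masses, one by the squared loss and the other by the Poisson loss. Formula (5) has three immediate consequences.

- **Paths.** On the path $1,\dots,N$ rooted at $N$, it reads $\sum_{j<N}(p_1+\dots+p_j-\mathbf 1_{i\le j})^2$. This is the Ranked probability score.
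- **Stars.** On a star rooted at its centre, with $p$ and $i$ confined to the leaves, it is the Brier score.
- **Lowest common ancestors.** Let $\delta(k,l)=|A(k)\cap A(l)|$ be the depth of the lowest common ancestor of $k$ and $l$. Expanding the squares gives $S_{\rm res}(p,i)={\rm depth}(i)-2\,\mathbb E\,\delta(i,J)+\mathbb E\,\delta(J,J')$ for independent $J,J'\sim p$. If all leaves have depth $h$, substituting ${\rm depth}=h-{\rm height}$ gives the version in terms of heights.

**Proposition 5.4.** *On any simple graph, $S^\tau_{\rm diff}(p,i)={\rm Br}(p,i)-\frac\tau2x^\top Lx+O(\tau^2)$ as $\tau\to0$. For every $\tau>0$,*
$$0\;\le\;S^\tau_{\rm diff}(p,i)-\sum_{U}\frac{\bigl(p(U)-\mathbf 1_{i\in U}\bigr)^2}{|U|}\;\le\;\frac2\tau\,S_{\rm res}(p,i),\tag{6}$$
*where $U$ runs over the connected components and $p(U)=\sum_{j\in U}p_j$.*

In particular, the Diffusion score tends to a weighted Brier score on the components as $\tau\to\infty$. The proof is in Appendix A.

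## 6 Discussion

**Comparison of the proofs.** The table lists what each argument relies on.

| Step | Hilfiker et al. (2026) | This paper |
|---|---|---|
| General tools | Kernel score criterion and spectral theorem for (a), (b); multivariate convexity for (c) | Lemma 3.1 for all three parts |
| Resistance score | Conditional negative definiteness from the spectrum of $L^\dagger$ | $L$ and $BL^\dagger$ are left multiples of each other |
| Diffusion score | Spectrum of $H^\tau$ | $e^{-\tau L/4}$ has an explicit inverse |
| Hierarchical log-score | Strict convexity and a projected gradient | Balance makes the linear term constant |
| Ranked probability score | Tree theorem of Klein and Randić (1993) and a kernel representation of the score | Formula (5) on a path |

Lemma 3.1 also treats the boundary of the simplex together with its interior. This matters in (c). The earlier argument takes place where all subtree masses are positive, and the strict convexity it uses can fail when $q$ has zero entries. For example, on a star with three leaves and $q=e_1$, the expected score is $-C\log p_1$, which is constant on segments.

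**Scope and limitations.** The earlier proofs of (a) and (b) are already short once the kernel score criterion and the spectral facts are granted. For these two parts, our gain is in prerequisites rather than printed length: both tools are removed, and the lemma that replaces them also proves (c). The individual ingredients are classical, and our contribution is the way they are combined. We do not claim that Appendix A is shorter than the spectral proof of the limit $\tau\to\infty$. It is included for completeness and for the bound (6).

**Extensions.** Parts (a) and (b) hold for positive edge weights with the same proofs, after each row of $B$ is multiplied by the square root of its weight.

Hilfiker et al. (2026) note that their argument for (c) does not carry over to labels at internal nodes. Keeping the linear term of the Poisson loss removes the obstacle. For arbitrary weights $w_j>0$, any node $i$ and any distribution $p$ on all nodes, define
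$$S(p,i)=\sum_{j\ne r}w_jP_j(p)-\sum_{j\in A(i)}w_j\log P_j(p).$$
The subtree masses determine $p$, through $P_r=1$ and $p_j=P_j-\sum_{c:\,{\rm par}(c)=j}P_c$. By Lemma 3.1, this score is strictly proper. For balanced weights, its restriction to the leaves is $S_{\rm Urb}+C$.

## 7 Conclusion

The Resistance score, the Diffusion score and the Hierarchical cross-entropy are strictly proper for a common reason. Each one compares a list of predicted means with observed values, and the list is rich enough to identify the distribution. The three lists consist of edge currents, diffused masses and subtree masses.

## A The Diffusion score at small and large times

*Proof of Proposition 5.4.* The expansion at $\tau=0$ consists of the first two terms of the exponential series.

For (6), put $u=L^\dagger x$ and $y=x-Lu$. Since $LLL^\dagger=L$, we have $Ly=0$, so $y$ is constant on each component by (4). The entries of $Lu$ sum to zero over each component. On a component $U$, the value of $y$ is therefore the average of $x$ over $U$, and the sum in (6) equals $\|y\|^2$.

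Using $H^\tau y=y$ and $y^\top Lu=0$, we obtain
$$S^\tau_{\rm diff}(p,i)=\|y\|^2+\varphi(\tau),\qquad\varphi(\tau)=u^\top L^2H^\tau u=\|H^{\tau/2}Lu\|^2\ge0.$$
Let $g(\tau)=u^\top LH^\tau u=\|BH^{\tau/2}u\|^2\ge0$. Differentiation gives $g'=-\varphi/2$ and $\varphi'(\tau)=-\frac12\|BH^{\tau/2}Lu\|^2\le0$. Hence, by (3),
$$\tau\varphi(\tau)\le\int_0^\tau\varphi(t)\,dt=2g(0)-2g(\tau)\le2\|Bu\|^2=2S_{\rm res}(p,i).\qquad∎$$
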